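# The Minimax Memory-Statistics Tradeoff in Continual Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best excess risk that any algorithm can achieve on two sequential linear regression tasks when it carries only $B$ bits from the first task to the second. The designs are Gaussian, with unknown covariances that need not commute. The first covariance has trace at most one, and the second is arbitrary. In dimension $d$, with $n\ge 2d$ samples per task and $\sqrt d\le B\le cd^2$, the minimax joint excess risk is, up to absolute constants,

$$\frac{\sigma^2d}{n}+\Big(\frac{d}{B^2}\Big)^{1/3}.$$

Low-rank structural regularization, replay and gradient projection with $k$ stored vectors have worst-case forgetting $\Omega(1/k)$, whereas $kd$ bits suffice for $(k^2d)^{-1/3}$. These methods are therefore polynomially suboptimal, and forgetting can vanish with less than one bit per parameter. The optimal rate is attained in polynomial time using a *non-symmetric* importance matrix, built from two independent one-bit sketches of the old curvature. We also show that the improvement requires an output of large norm, and we find the sharp dependence on that norm.

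## 1 Introduction

A continual learning (CL) algorithm must summarize a task before it knows what the next task will be. Structural regularization stores a fitted parameter together with a positive semidefinite (PSD) approximation of the Hessian (Kirkpatrick et al., 2017; Ritter et al., 2018; Li et al., 2021). A better approximation reduces forgetting and takes more memory.

Li, Wu and Braverman (2025) quantified this tradeoff for two linear regression tasks under covariate shift. In a one-hot design, they showed that a regularizer of sufficient rank matches joint training, and that $k+1$ dominant features can defeat a regularizer of rank $k$. They conjectured that the tradeoff extends to Gaussian designs, and asked how it behaves for replay and projection methods.

These results concern one family of algorithms. We study the tradeoff imposed by the problem itself: how accurate can a learner be with $n$ samples and $B$ bits of memory? One might expect that each important direction of the old task costs about $d$ bits, so that storing the leading eigenvectors is essentially optimal. We show that this is false. Protecting $r$ directions costs $\Theta(r^{3/2}d^{1/2})$ bits, which is much less than $rd$ when $r\ll d$.

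**Contributions.**

- We find the minimax joint excess risk over all $B$-bit learners, with no logarithmic gap (Theorem 4.2). The result includes a budget $L$ on the norm of the output, which adds the term $d/(L^2B)$.
- We give an optimal algorithm. It replaces the importance matrix $A^\top A$ by $\hat A_1^\top\hat A_2$, where $\hat A_1$ and $\hat A_2$ are independent, very noisy copies of $A$.
- We prove the matching lower bound through a communication problem in which a hidden $r\times r$ rotation must be recovered (Theorem 4.3).
- We show that the best $k$-vector method has risk $\sigma^2d/n+1/k$ (Proposition 4.4). This gives a minimax form of the conjectured Gaussian tradeoff and separates it from the optimal one.
- When both covariances have trace at most one, we show that the memory term becomes $B^{-1/2}$, for every sample size (Theorem 5.1).

Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

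## 2 Related Works

**CL algorithms and their theory.** Besides regularization, common methods replay old examples (Chaudhry et al., 2019) or project gradients away from a stored subspace (Saha et al., 2021). Evron et al. (2022), Zhao et al. (2024) and Li, Wu and Braverman (2025) analyze particular algorithms for linear models. Li et al. (2021) sketch a factor of the importance matrix. Their sketch reduces the number of stored vectors, and the resulting matrix is PSD.

**Memory lower bounds.** Chen et al. (2022) bound the memory of PAC continual learning in terms of the number of tasks. Two results for regression are closest to ours.

Dagan, Kur and Shamir (2019) prove that approximately solving a streamed $d\times d$ linear system takes $\Omega(d^2)$ bits. In our normalization, this is the fixed-design counterpart of risk $1/d$ at $B\asymp d^2$. Embedding their instance in a larger space gives the rate $B^{-1/2}$, which does not grow with $d$.

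Xu (2026) studies norm-bounded updates that fit one new query while protecting an old task to accuracy $\epsilon$. The resulting memory bound is tight up to logarithms and has a covariance term of order $d/\epsilon$ for $\epsilon\ge1/d$. This corresponds to our case $L=O(1)$. Our Lemma B.3 uses the same type of instance, with a hidden frame and coordinate queries.

We show that the unrestricted rate lies strictly between these two rates, $B^{-1/2}$ and $d/B$, whenever $B\ll d^2$.

**Sketching and communication.** Sign sketches appear in Charikar (2002) and Plan and Vershynin (2013). The use of two independent noisy copies to remove a quadratic bias is familiar from instrumental variables, from low-precision training (Zhang et al., 2017), and from sketches of quadratic forms (Gosset and Smolin, 2019).

The factor $\sqrt d$ also occurs in the vector-in-subspace problem and its relatives (Raz, 1999; Gavinsky et al., 2007; Wang, 2026). Those results concern one vector and a one-bit answer. We need the sharp dependence on the number of vectors. Our proof adapts the density-restoring partitions of Göös, Pitassi and Watson (2017) to arbitrary linear combinations of the columns of a matrix. Wang (2026) uses a related decomposition for a single Gaussian vector.

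## 3 Problem Setup

**Linear regression under covariate shift.** We use the Gaussian model of Li, Wu and Braverman (2025), without their commutativity assumption.

**Definition 3.1 (Instances).** An instance consists of PSD matrices $G,H\in\mathbb R^{d\times d}$, possibly singular, and a vector $w^*$ with $\|w^*\|\le1$. The matrices $X_1,X_2\in\mathbb R^{n\times d}$ have independent rows from $\mathcal N(0,G)$ and $\mathcal N(0,H)$, respectively. The labels are $y_j=X_jw^*+\varepsilon_j$, with independent noise $\varepsilon_j\sim\mathcal N(0,\sigma^2I)$. We consider the classes

$$\mathcal P=\{\operatorname{tr}G\le1,\ H\text{ arbitrary}\},\qquad \mathcal P_1=\{\operatorname{tr}G\le1,\ \operatorname{tr}H\le1\}.$$

The learner knows $n$, $d$ and $\sigma\ge0$.

**Continual learning.** Only the information that passes between the two learning phases is limited.

**Definition 3.2 ($B$-bit learners).** A $B$-bit learner maps $(X_1,y_1)$ to a memory state $M\in\{0,1\}^B$. It then maps $(M,X_2,y_2)$ to an output $\hat w\in\mathbb R^d$. Both maps are arbitrary measurable functions and may use a common random seed that is independent of the data.

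As in Dagan et al. (2019) and Xu (2026), the seed does not count toward the memory.

**Definition 3.3 ($k$-vector learners).** A $k$-vector learner uses the first dataset to select a subspace of dimension at most $k$. It may also keep any other information. Its output must lie in the sum of this subspace and the row space of $X_2$.

**Generalized $\ell_2$-regularized continual learning.** The GRCL algorithm of Li, Wu and Braverman (2025) starts from a first-task estimate $w^{(1)}$ and minimizes

$$\tfrac1n\|y_2-X_2w\|^2+\|w-w^{(1)}\|_\Sigma^2 .$$

We break ties by distance to $w^{(1)}$. If $\Sigma$ is a rank-$k$ PSD matrix plus a nonnegative multiple of the identity, GRCL is a $(k+1)$-vector learner. So is gradient descent from $w^{(1)}$ with $k$ replayed examples, or with gradients projected away from $k$ stored directions.

**Asymmetrically regularized continual learning.** Our algorithm, ARCL, has one parameter, a rank $r\le d$. Set

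$$b=\lfloor B/2\rfloor,\qquad \nu^2=\pi/b,\qquad \gamma=1/r,\qquad \kappa=\max\{1,\nu^2rd\},\qquad \lambda=\gamma/\kappa .$$

Write $\hat G=X_1^\top X_1/n$, $\hat H=X_2^\top X_2/n$ and $\tilde G=\hat G/\max\{1,\operatorname{tr}\hat G\}$.

1. *First task.* Let $w^{(1)}$ be a least-squares fit over the unit ball. Choose $A\in\mathbb R^{r\times d}$ such that $A^\top A$ is the top-$r$ part of $\tilde G$, and put $z=Aw^{(1)}$.

2. *Consolidation.* Collect the entries of $A$ and $z$ in a vector $a$, and append one coordinate so that $\|a\|^2=2$. Store the $2b$ signs of $\langle g_{l,i},a\rangle$, for $l\in\{1,2\}$ and $i\le b$. The $g_{l,i}$ are independent standard Gaussian vectors taken from the seed.

3. *Second task.* Decode $\hat a_l=\frac{\sqrt\pi}{b}\sum_i\operatorname{sign}(\langle g_{l,i},a\rangle)\,g_{l,i}$. Read $\hat A_1$ from $\hat a_1$, and read $\hat A_2,\hat z$ from $\hat a_2$. Compute
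$$P=\lambda(\hat H+\lambda I)^{-1},\qquad w_0=(\hat H+\lambda I)^{-1}X_2^\top y_2/n,\qquad \hat K=\gamma I+\hat A_2P\hat A_1^\top .$$
Set $\alpha=\hat K^{-1}(\hat z-\hat A_2w_0)$ if the least singular value of $\hat K$ is at least $\gamma/2$, and $\alpha=0$ otherwise. Output $\hat w=w_0+P\hat A_1^\top\alpha$.

Unless the safeguard in step 3 is triggered, the output solves

$$\big(\hat H+\lambda I+\kappa^{-1}\hat A_1^\top\hat A_2\big)\hat w=X_2^\top y_2/n+\kappa^{-1}\hat A_1^\top\hat z .$$

With exact storage ($\hat A_l=A$, $\hat z=z$, $\nu=0$), this is the normal equation of GRCL with $\Sigma=A^\top A$ and weight decay $\gamma$.

**Evaluation metric.** The joint excess risk is $\Delta(w)=\|w-w^*\|_G^2+\|w-w^*\|_H^2$. For a class $\mathcal C$, define

$$\mathfrak M(\mathcal C;B,L)=\inf\ \sup_{\mathcal C}\ \mathbb E\Delta(\hat w).$$

The infimum is over $B$-bit learners that satisfy $\mathbb E\|\hat w\|^2\le L^2$ on every instance in $\mathcal C$. Taking $L=\infty$ removes this restriction.

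**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants. We write $\|v\|_Q^2=v^\top Qv$. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. A *uniform frame* in $\mathrm{St}(m,r)$ is a Haar-distributed $m\times r$ matrix with orthonormal columns.

## 4 Main Results

### 4.1 Risk Bounds for Joint Learning

The benchmark is the classical least-squares rate.

**Proposition 4.1.** *Let $n\ge2d$ and $d\ge5$. With access to both datasets, the minimax risk over $\mathcal P$ is of order $\sigma^2d/n$.*

### 4.2 Risk Bounds for Continual Learning

**Theorem 4.2 (Minimax risk).** *There are absolute constants $c,C>0$ such that, for $n\ge2d$, $1\le B\le cd^2$ and $C\le L\le\infty$,*

$$\mathfrak M(\mathcal P;B,L)\ \asymp\ \frac{\sigma^2d}{n}+\min\Big\{1,\ \Big(\frac d{B^2}\Big)^{1/3}+\frac{d}{L^2B}\Big\}.$$

*ARCL attains this rate whenever the rate is below a small absolute constant. The lower bound by the second term holds for all $n$ and $\sigma$, using only instances with $\|H\|\le1$.*

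**Why two sketches help.** Write $\hat A_l=A+E_l$. The entries of $E_l$ have variance about $1/B$. The learner needs the matrix $APA^\top$ to accuracy $\gamma=1/r$, and $P$ is unknown when the memory is written.

With one sketch, the error contains $E_1PE_1^\top$, whose mean can be of order $d/B$. With two sketches, this term becomes $E_2PE_1^\top$, which has mean zero and norm $O(\sqrt{rd}/B)$. Setting $\sqrt{rd}/B\asymp1/r$ gives the exponent $1/3$.

The output then contains sketching noise of squared norm up to $rd/B$. This noise has little effect on either task, because $P$ filters it for the second task and the first task has small trace.

**Why no learner does better.** The lower bound comes from the following communication problem.

**Theorem 4.3 (Hidden rotation).** *There are absolute constants $c_0,C_0>0$ such that the following holds for $r\ge C_0$, $m\ge C_0r$ and $1\le B\le c_0r^{3/2}m^{1/2}$. Let $V=[V_1,V_2]$ be uniform in $\mathrm{St}(m,2r)$, with $r$ columns in each block. Let $O$ be an independent uniform $r\times r$ orthogonal matrix, and put*

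$$N=(V_1O^\top-V_2)/\sqrt2 .$$

*Given $(V,O)$, let $\Xi$ have $p=\lfloor c_0m\rfloor$ independent columns from $\mathcal N(0,I-NN^\top)$. If $M$ is a possibly randomized $B$-bit function of $V$, then every estimator $\hat O(M,\Xi)$ satisfies*

$$\mathbb P\big(\|\hat O-O\|_F^2\le r/16\big)\le1/4 .$$

In our reduction, the first task ties $2r$ coordinates $(v_1,v_2)$ of the parameter to the remaining coordinates $u$, through $v_j=V_j^\top u$. The second task fixes $v_1$ and confines $u$ to the column space of $\Xi$. Together they force $v_2\approx Ov_1$, however large $u$ is. An accurate learner therefore reveals $O$.

### 4.3 Memory-Statistics Trade-off

We now compare Theorem 4.2 with methods that store vectors.

**Proposition 4.4.** *Let $n\ge2d$, $d\ge5$ and $1\le k\le d/4$. The minimax risk of $k$-vector learners over $\mathcal P$ is of order $\sigma^2d/n+1/k$. The lower bound $1/(24k)$ holds over $\mathcal P_1$ for all $n$ and $\sigma$.*

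Top-eigenvector regularization attains this rate. Replay and gradient projection with $k$ vectors cannot improve on it. By Theorem 4.2, neither can any learner with $kd$ bits and an output of bounded norm. Without the norm restriction, $kd$ bits reduce the forgetting term by a factor of $(d/k)^{1/3}$.

Solving the rate in Theorem 4.2 for $B$ gives the memory needed for a target risk.

**Corollary 4.5.** *There are absolute constants $c,C>0$ such that the following holds. Let $n\ge2d$, $L\ge C$, $C/d\le\epsilon\le c$ and $\sigma^2d/n\le c\epsilon$. The least $B$ with $\mathfrak M(\mathcal P;B,L)\le\epsilon$ is of order*

$$\frac{\sqrt d}{\epsilon^{3/2}}+\frac{d}{L^2\epsilon}.$$

Taking $\epsilon\asymp\sigma^2d/n$ gives the memory required to match joint training.

**Example 4.6.** Let $G$ be a projection of rank $s\ge2$, let $H$ be arbitrary, and let $n\ge2d$. Rescaling the data in Theorem 4.2 shows that $d$ bits give risk $O(\sigma^2d/n+s/d^{1/3})$. One bit per parameter thus makes forgetting vanish for any $s=o(d^{1/3})$ dominant features. In contrast, for $s\le d/2$, a rescaling of Lemma B.3 shows that every $\lfloor s/2\rfloor$-vector learner has constant worst-case risk.

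## 5 Two Normalized Tasks

If the second task is also known to have bounded trace, the rate no longer depends on the dimension. The next result allows $d\gg n$.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and $1\le B\le cd^2$,*

$$\mathfrak M(\mathcal P_1;B,\infty)\ \asymp\ \min\Big\{1,\frac{\sigma}{\sqrt n}\Big\}+\frac1n+\frac1{\sqrt B}.$$

The algorithm applies ARCL after a random projection. Random projections are used in a similar way for margin classifiers by Blum (2006) and Dagan et al. (2019).

The table summarizes the minimax risks for $\sigma=0$, $n\ge2d$ and $1\le k\le cd$.

| Learner | Arbitrary $H$ | $\operatorname{tr}H\le1$ |
|---|---|---|
| $k$ vectors | $1/k$ | $1/k$ |
| $kd$ bits, output of bounded norm | $1/k$ | $1/k$ |
| $kd$ bits | $(k^2d)^{-1/3}$ | $(kd)^{-1/2}$ |

## 6 Conclusions and Future Works

We have determined the minimax memory-statistics tradeoff for two Gaussian regression tasks with up to $cd^2$ bits of memory. Structural regularization achieves the best rate available to learners whose output has bounded norm. The unrestricted rate is polynomially better, and a non-symmetric importance matrix attains it.

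Our rates are worst-case over trace classes. We have not determined the rate for an individual pair of spectra, for intermediate bounds on $\operatorname{tr}H$, or for longer task sequences. We have also not tested ARCL on neural networks.

## References

- A. Blum. Random projection, margins, kernels, and feature-selection. In *Subspace, Latent Structure and Feature Selection*, 2006.
- M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- A. Chaudhry et al. On tiny episodic memories in continual learning. arXiv:1902.10486, 2019.
- X. Chen, C. Papadimitriou and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.
- Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- I. Evron et al. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.
- D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.
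- M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
- D. Gosset and J. Smolin. A compressed classical description of quantum states. *TQC*, 2019.
- N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. *PNAS*, 2017.
- H. Li, A. Krishnan, J. Wu, S. Kolouri, P. Pilly and V. Braverman. Lifelong learning with sketched structural regularization. arXiv:2104.08604, 2021.
- H. Li, J. Wu and V. Braverman. Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039, 2025.
- Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression. *IEEE Transactions on Information Theory*, 2013.
- R. Raz. Exponential separation of quantum and classical communication complexity. *STOC*, 1999.
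- H. Ritter, A. Botev and D. Barber. Online structured Laplace approximations for overcoming catastrophic forgetting. *NeurIPS*, 2018.
- G. Saha, I. Garg and K. Roy. Gradient projection memory for continual learning. *ICLR*, 2021.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
- C. Wang. Tight bounds on the randomized communication complexity of vector-in-subspace. arXiv:2610.30052, 2026.
- P. Xu. Information required to preserve past learning. arXiv:2612.50215, 2026.
- H. Zhang et al. ZipML: Training linear models with end-to-end low precision, and a little bit of deep learning. *ICML*, 2017.
- X. Zhao et al. A statistical theory of regularization-based continual learning. *ICML*, 2024.

## A Proof of the Upper Bounds

### A.1 Preliminaries

For a random variable $Y\ge0$, write $Y\prec a$ if $(\mathbb EY^p)^{1/p}\le C_pa$ for every $p\ge1$, where $C_p$ depends only on $p$. By the Minkowski and Hölder inequalities, such bounds can be added and multiplied. A centered Gaussian vector $\zeta$ satisfies $\|\zeta\|\prec(\mathbb E\|\zeta\|^2)^{1/2}$.

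Call a random array $E$ *$\nu$-subgaussian* if $\mathbb Ee^{\langle\Lambda,E\rangle}\le e^{\nu^2\|\Lambda\|_F^2/2}$ for every $\Lambda$.

**Lemma A.1.** *For fixed $a$, the errors $\hat a_1-a$ and $\hat a_2-a$ are independent and $\nu$-subgaussian.*

*Proof.* Put $\bar a=a/\sqrt2$. The vector $\operatorname{sign}(\langle g,a\rangle)g$ is the sum of $|\langle g,\bar a\rangle|\bar a$ and an independent standard Gaussian vector in $\bar a^\perp$. Its mean is $a/\sqrt\pi$. After centering it is $1$-subgaussian, by Gaussian concentration for the Lipschitz function $|\cdot|$. Sum $b$ independent copies and multiply by $\sqrt\pi/b$. ∎

**Lemma A.2.** *Let $E$ be a $\nu$-subgaussian matrix with $r$ rows, and let $F$ be a fixed matrix. For $u\ge r$, with probability at least $1-e^{-u}$,*

$$\|EF\|\lesssim\nu(\|F\|_F+\sqrt u\,\|F\|).$$

*In particular, $\|EF\|\prec\nu(\|F\|_F+\sqrt r\|F\|)$.*

*Proof.* Normalize so that $\nu=\|F\|=1$. For a unit vector $x$ and an independent standard Gaussian vector $g$,

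$$\mathbb Ee^{\|F^\top E^\top x\|^2/4}=\mathbb Ee^{x^\top EFg/\sqrt2}\le\mathbb Ee^{\|Fg\|^2/4}\le e^{\|F\|_F^2/2}.$$

Apply Markov's inequality and a union bound over a $1/2$-net of the unit sphere with at most $5^r$ points. ∎

**Lemma A.3.** *If $n\ge2d$ and $d\ge5$, then $G\preceq\chi\hat G$ and $H\preceq\chi\hat H$ for a function $\chi$ of the designs with $\mathbb E\chi^2\lesssim1$.*

*Proof.* Write $X_1=ZG^{1/2}$ with $Z$ standard Gaussian. Then $G\preceq n\|Z^\dagger\|^2\hat G$. By Halko et al. (2011, Proposition 10.4), for $n-d\ge4$ and $t\ge1$,

$$\mathbb P\Big(\|Z^\dagger\|\ge \frac{et\sqrt n}{n-d+1}\Big)\le t^{-(n-d)}.$$

So $n\|Z^\dagger\|^2$ has bounded second moment. The same holds for $H$. Take $\chi$ to be the least valid factor. ∎

We also use a basic property of least squares. If $y=Xw^*+e$ with $\|w^*\|\le1$, then a least-squares fit $w$ over the unit ball satisfies

$$\|X(w-w^*)\|\le\|\Pi_Xe\|, \tag{1}$$

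where $\Pi_X$ projects onto the column space of $X$. This holds because projection onto a convex set is a contraction.

### A.2 Analysis of ARCL for fixed designs

The next proposition allows deterministic label errors, which we need for Theorem 5.1.

**Proposition A.4.** *There is an absolute constant $c_*\in(0,1)$ such that the following holds. Fix $X_1,X_2,\delta_1,\delta_2$, and let $y_j=X_jw^*+\varepsilon_j+\delta_j$ with $\|w^*\|\le1$. Suppose that*

$$1\le r\le d,\qquad \sigma^2d/n\le1/r,\qquad \nu^2r^{3/2}d^{1/2}\le c_* .$$

*Put $D=1+(\|\delta_1\|+\|\delta_2\|)/\sqrt{n\lambda}$. Then ARCL satisfies*

$$\mathbb E\|\hat w-w^*\|^2_{\tilde G+\hat H}\lesssim D^2/r,\qquad \mathbb E\|\hat w\|^2\lesssim\kappa D^2 .$$

*The same bounds hold with exact storage, where $\nu=0$.*

*Proof.* The assumptions and the definition of $\kappa$ give

$$r\nu^2\kappa\le c_*\gamma,\qquad \nu^2\sqrt{rd}\le c_*\gamma,\qquad \nu^2d\le\kappa\gamma,\qquad \kappa\le\gamma d. \tag{2}$$

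Write $\hat A_l=A+E_l$ and $\hat z=z+e$. Define

$$K=\gamma I+APA^\top,\qquad T=\tilde G-A^\top A .$$

Then $0\preceq P\preceq I$, $\gamma I\preceq K\preceq2I$ and $\|P^{1/2}A^\top K^{-1/2}\|\le1$. Also $\operatorname{tr}T\le1$ and $\|T\|\le\gamma$.

**Sketching errors.** Lemmas A.1 and A.2 give

$$\|E_lPA^\top K^{-1/2}\|\prec\nu\sqrt r,\qquad \|E_1\|\prec\nu\sqrt d,\qquad \|E_2PE_1^\top\|\prec\nu^2\sqrt{rd}, \tag{3}$$

and also $\|E_1PT^{1/2}\|\prec\nu$. For the last bound in (3), condition on $E_1$ and use that $PE_1^\top$ has rank at most $r$.

Outside an event $\mathcal B$ of probability at most $4e^{-r}$, the bounds in (3) hold pointwise up to an absolute constant. Since $\hat K-K=E_2PA^\top+APE_1^\top+E_2PE_1^\top$, on $\mathcal B^c$ we have

$$\|K^{-1/2}(\hat K-K)K^{-1/2}\|\le C(\nu r+\nu^2r^{3/2}d^{1/2})\le1/2 \tag{4}$$

if $c_*$ is small. In that case $x^\top\hat Kx\ge\gamma\|x\|^2/2$ for all $x$, so the safeguard is not triggered. Note also that $r\mathbf 1_{\mathcal B}\prec1$.

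**Statistical errors.** We can write $w_0=w^*-P^{1/2}v+\zeta$, where

$$v=P^{1/2}w^*-\lambda^{-1/2}(\hat H+\lambda I)^{-1/2}X_2^\top\delta_2/n,\qquad \zeta=(\hat H+\lambda I)^{-1}X_2^\top\varepsilon_2/n .$$

Here $\|v\|\le D$. The Gaussian vector $\zeta$ has covariance $\frac{\sigma^2}{n}\hat H(\hat H+\lambda I)^{-2}\preceq\frac\kappa dI$. Using (2) and $\sigma^2d/n\le\gamma$, we get

$$\|\zeta\|\prec\sqrt\kappa,\qquad \|\zeta\|_{\tilde G+\hat H}\prec\sqrt\gamma,\qquad \|w_0\|\prec D\sqrt\kappa .$$

Put $\xi_0=A(w^{(1)}-w^*)+e-E_2w_0$. By (1), the norm of its first term is $\prec D\sqrt\gamma$. Conditionally on the labels, Lemma A.2 applies to the other two terms, so their norms are $\prec\nu\sqrt{r\kappa}\,D$. Hence $\|\xi_0\|\prec D\sqrt\gamma$.

The residual $\xi=\hat z-\hat A_2w_0$ equals $AP^{1/2}v-A\zeta+\xi_0$. Therefore $\|K^{-1/2}\xi\|\prec D$.

**The coefficient vector.** On $\mathcal B^c$, (4) gives $\|K^{1/2}\alpha\|\le2\|K^{-1/2}\xi\|$. The safeguard always gives $\|K^{1/2}\alpha\|\le4r\|K^{-1/2}\xi\|$. Thus

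$$\|K^{1/2}\alpha\|\prec D,\qquad\|\alpha\|\prec D/\sqrt\gamma. \tag{5}$$

**The leading directions of the first task.** The vector $\hat z-\hat A_2\hat w$ equals $\gamma\alpha$, unless the safeguard is triggered, in which case it equals $\xi$. Its norm is at most $\gamma\|\alpha\|+\mathbf 1_{\mathcal B}\|\xi\|\prec D\sqrt\gamma$. Moreover,

$$A(\hat w-w^*)=(\hat A_2\hat w-\hat z)+\xi_0-E_2PA^\top\alpha-E_2PE_1^\top\alpha .$$

By (2), (3) and (5), we conclude that $\|A(\hat w-w^*)\|\prec D\sqrt\gamma$.

**The remaining norms.** Put $v'=P^{1/2}A^\top\alpha-v$. Then $\|v'\|\prec D$ and

$$\hat w-w^*=P^{1/2}v'+\zeta+PE_1^\top\alpha .$$

We have $\|\hat H^{1/2}P^{1/2}\|\le\sqrt\lambda$ and $\|E_1^\top\alpha\|\prec D\nu\sqrt{d/\gamma}\le D\sqrt\kappa$. Bounding the three terms separately gives

$$\begin{aligned}
\|\hat w-w^*\|_T&\prec D\sqrt\gamma+\sqrt\gamma+D\nu/\sqrt\gamma\lesssim D\sqrt\gamma,\\
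\|\hat w-w^*\|_{\hat H}&\prec D\sqrt\lambda+\sqrt\gamma+D\sqrt{\lambda\kappa}\lesssim D\sqrt\gamma,\\
\|\hat w-w^*\|&\prec D\sqrt\kappa .
\end{aligned}$$

Since $\tilde G=A^\top A+T$, the proposition follows. ∎

### A.3 Upper bounds in Section 4

**Proposition 4.1.** Apply (1) to the pooled data, and then apply Lemma A.3.

**Theorem 4.2.** The condition $1\le B\le cd^2$ makes $d$ large when $c$ is small. For a small absolute constant $c'$, take

$$r=\Big\lfloor c'\min\Big\{\Big(\frac{B^2}d\Big)^{1/3},\ \frac{L^2B}d,\ \frac n{\sigma^2d}\Big\}\Big\rfloor .$$

If $r=0$, output the minimum-norm least-squares fit of the second task over the unit ball. By (1) and Lemma A.3, its risk is $\lesssim\sigma^2d/n+1$, which is the claimed rate in this case.

If $r\ge1$, then $B\ge2$ and $\nu^2\le10/B$. Proposition A.4 applies conditionally on the designs, with $D=1$. Since $\operatorname{tr}\hat G\prec1$, Lemma A.3 gives

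$$\mathbb E\Delta(\hat w)\lesssim\mathbb E\big[\chi\max\{1,\operatorname{tr}\hat G\}\big]/r\lesssim1/r .$$

Finally, $\mathbb E\|\hat w\|^2\lesssim\kappa\le\max\{1,10c'L^2\}$. The norm budget therefore holds when $c'$ is small and $L\ge C$.

**Proposition 4.4.** Repeat the preceding argument with exact storage and $r=\lfloor\min\{k,n/(\sigma^2d)\}\rfloor$. The range of $I-P$ is the row space of $X_2$. So the output lies in the sum of the row spaces of $A$ and $X_2$. ∎

### A.4 Upper bound in Theorem 5.1

Let $s=\lfloor\min\{\sqrt B,\sqrt n/\sigma,n/2\}\rfloor$ and $r=\lfloor c's\rfloor$. If $r=0$, output zero, which has risk at most $2$.

Otherwise, draw $S\in\mathbb R^{s\times d}$ from the seed, with independent $\mathcal N(0,1/s)$ entries. Run ARCL in dimension $s$ on the data $(X_jS^\top,y_j)$. If it returns $\hat v$, output $S^\top\hat v$.

Put $v^*=Sw^*/\max\{1,\|Sw^*\|\}$. For $w^*\ne0$, let $Y=\|Sw^*\|^2/\|w^*\|^2$, so that $|Y-1|\prec s^{-1/2}$. We have

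$$S^\top Sw^*=Yw^*+\|Sw^*\|\,g/\sqrt s,$$

where $g$ is a standard Gaussian vector in $(w^*)^\perp$. It follows that

$$\|S^\top v^*-w^*\|_{G+H}\le2|Y-1|\,\|w^*\|_{G+H}+\|g\|_{G+H}/\sqrt s\prec s^{-1/2}. \tag{6}$$

For $w^*=0$, the left side is zero.

Condition on $S,X_1,X_2$, and apply Proposition A.4 with parameter $v^*$ and label errors $\delta_j=X_j(w^*-S^\top v^*)$. For small $c'$, its assumptions hold and $\kappa=1$. By (6), $\|\delta_j\|/\sqrt n\prec s^{-1/2}$, so $D\prec1$. Also $\operatorname{tr}(S\hat GS^\top)\prec1$.

Given $S$, the projected designs are Gaussian in dimension $s\le n/2$. Lemma A.3 and the Cauchy–Schwarz inequality therefore give $\mathbb E\|S^\top(\hat v-v^*)\|^2_{G+H}\lesssim1/r$. Together with (6), the risk is $O(1/s)$. ∎

## B Proof of the Lower Bounds

### B.1 Preliminaries

**Lemma B.1.** *Let $N$ be uniform in $\mathrm{St}(m,t)$ with $t\le m$, and let $\Gamma$ be an $m\times t$ standard Gaussian matrix. Then $\mathbb EF(N)\le\mathbb EF(\sqrt{3/m}\,\Gamma)$ for every convex $F$. In particular,*

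$$\mathbb Ee^{\langle\Lambda,N\rangle}\le e^{3\|\Lambda\|_F^2/(2m)}.$$

*Proof.* In the polar decomposition $\Gamma=NR$, the two factors are independent, and $\mathbb ER=sI$ by rotation invariance. We have $\mathbb E\operatorname{tr}R^2=mt$ and $\mathbb E\operatorname{tr}R^4=mt(m+t+1)\le3m^2t$. Hölder's inequality gives $mt\le(st)^{2/3}(3m^2t)^{1/3}$, so $s^2\ge m/3$.

Since $N=\mathbb E[\Gamma/s\mid N]$, Jensen's inequality gives $\mathbb EF(N)\le\mathbb EF(\Gamma/s)$. Adding independent centered Gaussian noise can only increase the right side. ∎

**Lemma B.2.** *Let $G=0$, and let $H$ be $\eta$ times the projection onto $s$ coordinates. Every estimator has worst-case risk $\gtrsim\min\{\eta,\sigma^2s/n\}$. If $s\ge2n$, its worst-case risk is at least $\eta/2$.*

*Proof.* For $\sigma>0$, take $w^*$ uniform in $\{\pm h\}^s$, with $h^2=\min\{1/s,\sigma^2/(n\eta)\}$. Flipping one sign changes the data distribution by Kullback–Leibler divergence at most $2$. So each sign is misestimated with constant probability, and the risk is $\gtrsim\eta sh^2$. This is Assouad's argument.

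For the second claim, take $w^*$ uniform on the unit sphere of $\mathbb R^s$. Given the data, its component orthogonal to the rows of $X_2$ has a symmetric distribution. The expected squared norm of this component is at least $1/2$. ∎

### B.2 Stored vectors and bounded norm

**Lemma B.3.** *Let $1\le r\le d/2$, and suppose that a learner has risk less than $1/(24r)$ on every instance in $\mathcal P_1$.*

1. *If it is a $k$-vector learner, then $r<2k$.*
2. *If it is a $B$-bit learner with norm budget $L$, then $r\le80BL^2/d$.*

*Proof.* Write $w=(u,v)\in\mathbb R^m\times\mathbb R^r$, with $m=d-r$. For $V$ uniform in $\mathrm{St}(m,r)$ and $i\le r$, take

$$\|w\|_G^2=\frac{\|V^\top u-v\|^2}{2r},\qquad\|w\|_H^2=\frac{\|v\|^2}r,\qquad w^*=\frac{(Ve_i,e_i)}{\sqrt2}.$$

The law of the first dataset does not depend on $i$, and the law of the second does not depend on $V$. Run the first phase once, and run the second phase for each $i$. Let $u_i$ be the first block of the $i$-th output. The triangle inequality gives $\Delta\ge\|V^\top u_i-e_i/\sqrt2\|^2/(3r)$, so

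$$\mathbb E\|V^\top u_i-e_i/\sqrt2\|^2<1/8\quad\text{for every }i. \tag{7}$$

For a $k$-vector learner, all the vectors $V^\top u_i$ lie in one subspace of dimension at most $k$. The left sides of (7) then sum to at least $(r-k)/2$. This proves the first claim.

For the second claim, let $\bar V=\mathbb E[V\mid M,\text{seed}]$. Fix the seed and a memory state of probability $q$. Jensen's inequality and Lemma B.1, with $\Lambda=m\bar V/3$, give $\|\bar V\|_F^2\le6\ln(1/q)/m$. Hence $\mathbb E\|\bar V\|_F^2\le5B/m$.

The outputs are independent of $V$ given $M$ and the seed. By (7) and Cauchy–Schwarz,

$$\frac r{\sqrt8}\le\sum_i\mathbb E\langle Ve_i,u_i\rangle=\sum_i\mathbb E\langle\bar Ve_i,u_i\rangle\le\sqrt{\frac{5B}m\cdot rL^2}.$$

Since $m\ge d/2$, the claim follows. ∎

### B.3 Spread densities

A short message can describe a few linear combinations of the columns of $N$ very accurately. We first treat densities for which this does not happen.

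A *net tree* in $\mathbb R^r$ is a finite tree whose nodes, called *paths*, are orthonormal sequences $U=(x_1,\dots,x_t)$. The root is the empty path. The children of a path $U$ of length $|U|=t<r$ are the sequences $(U,x)$, where $x$ ranges over a $1/2$-net of the unit sphere of $U^\perp$ with at most $5^{r-t}$ points. We regard $U$ as an $r\times t$ matrix.

There are at most $5^{rt}$ paths of length $t$. For any seminorm on $U^\perp$, some point of the net attains at least half of its maximum over the unit sphere.

For $N$ uniform in $\mathrm{St}(m,r)$, call a function $g\ge0$ *$\beta$-spread* if

$$\mathbb E[g(N)\mid NU]\le e^{\beta|U|}\quad\text{for every path }U.$$

In particular, $\mathbb Eg\le1$ and $g\le e^{\beta r}$. We write $\mathbb E_g$ for integration of one or several frames against independent copies of the sub-probability measure $g(N)\,dN$.

**Lemma B.4.** *There are absolute constants $c_1,C_1>0$ such that the following holds. Let $m\ge C_1r$, and let $g$ be $\beta$-spread with $\beta\le2\sqrt{rm}$. For two frames $N,N'$ and $W=N^\top N'$,*

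$$\mathbb E_g\det(I-WW^\top)^{-c_1m}\le e^{2r^2}.$$

*Proof.* Let $\rho_1\ge\dots\ge\rho_r$ be the singular values of $W$. Put $\theta=384\sqrt{r/m}$, and choose $C_1$ so that $\theta\le1/2$.

**Step 1: large overlaps.** For a path $U=(x_1,\dots,x_t)$, let $\mathcal L_i$ be the span of the columns of $N'$ and of $Nx_1,\dots,Nx_{i-1}$. Let $p_i$ be the length of the projection of $Nx_i$ onto $\mathcal L_i$.

Build a path greedily. At step $i$, suppose that some unit vector $x\perp x_1,\dots,x_{i-1}$ has $Nx$ with squared projection at least $\theta$ on $\mathcal L_i$. Then choose a child with $p_i^2\ge\theta/4$. Otherwise stop. For the resulting path, of length $t$, put $J=\prod_{i\le t}(1-p_i^2)^{-1}$.

The matrix $Q=I-WW^\top$ is the Gram matrix of $(I-N'N'^\top)N$, and it is almost surely invertible. Write it in an orthonormal basis that begins with the path. By Gram–Schmidt, its leading $t\times t$ block has determinant $1/J$.

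The Schur complement of this block is the quadratic form $x\mapsto\operatorname{dist}(Nx,\mathcal L_{t+1})^2$ on $U^\perp$. By the stopping rule, its eigenvalues are at least $1-\theta$. Its inverse is a principal submatrix of $Q^{-1}$. By interlacing, the $i$-th largest eigenvalue of that inverse is at most $(1-\min\{\theta,\rho_i^2\})^{-1}$. Therefore

$$\det Q^{-1}\le J\exp\Big(2\sum_i\min\{\theta,\rho_i^2\}\Big). \tag{8}$$

To bound $J$, fix a path and $N'$, and let $N$ be uniform. Given $Nx_1,\dots,Nx_{i-1}$, the vector $Nx_i$ is a uniform unit vector in a space of dimension $m-i+1$. The number $p_i$ is the length of its projection onto a subspace of dimension at most $r$. Enlarge this subspace to dimension $2r$. Then $p_i^2$ is dominated by a $\mathrm{Beta}(r,h)$ variable, with $h=(m-i+1-2r)/2\ge m/4$. Conditionally on the earlier vectors,

$$\mathbb E(1-p_i^2)^{-m/8}\le\prod_{j=0}^{r-1}\frac{h+j}{h+j-m/8}\le2^r,$$

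and hence

$$\mathbb E\big[(1-p_i^2)^{-m/16}\mathbf 1\{p_i^2\ge\theta/4\}\big]\le2^re^{-\theta m/64}.$$

The product of these factors over $i\le t$ depends on $N$ only through $NU$. Changing to the density $g$ therefore costs a factor of at most $e^{\beta t}$. Summing over all paths and using $\theta m/64=6\sqrt{rm}$ gives

$$\mathbb E_gJ^{m/16}\le\sum_{t\ge0}\big(10^re^{\beta-6\sqrt{rm}}\big)^t\le2. \tag{9}$$

**Step 2: a fixed linear function of $W$.** Let $q=\lceil\sqrt{m/r}\,\rceil$, so that $q\beta\le4m$ and $\beta r/q\le2r^2$. For $q$ frames, put $S=N_1+\dots+N_q$. Let $s_t$ be the sum of the $t$ largest squared singular values of $S$.

By the Courant–Fischer theorem, a path chosen greedily for the seminorm $\|Sx\|$ satisfies $s_t\le4\|SU\|_F^2$ at length $t$. For a fixed path of length $t$ and independent uniform frames, applying Lemma B.1 to each $N_lU$ gives

$$\mathbb E\exp\big(m\|SU\|_F^2/(12q)\big)\le2^{mt/2}.$$

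Sum over paths and change the density of each frame:

$$\mathbb E_g\exp\big(ms_t/(48q)\big)\le5^{rt}e^{q\beta t}2^{mt/2}\le e^{5mt}. \tag{10}$$

Define $\tau$ by $2\tau=(72q)^{-1/2}$. Let $\Lambda$ be an $r\times r$ matrix with singular values $2\tau\ge\ell_1\ge\dots\ge\ell_r$, and set $\ell_{r+1}=0$. The weights $\omega_t=72q(\ell_t^2-\ell_{t+1}^2)$ are nonnegative and sum to at most $1$. Von Neumann's trace inequality and summation by parts give

$$\frac{3m}2\|S\Lambda\|_F^2\le\sum_t\omega_t\frac{ms_t}{48q}.$$

By Hölder's inequality and (10),

$$\mathbb E_ge^{3m\|S\Lambda\|_F^2/2}\le e^{5m\sum_tt\omega_t}=e^{360qm\|\Lambda\|_F^2}.$$

Let $\Phi(N')=\int g(N)e^{m\langle N\Lambda,N'\rangle}dN$. Expand $\Phi^q$ as an integral over $q$ frames. Applying Lemma B.1 to a uniform $N'$ then shows that $\mathbb E\Phi^q\le e^{360qm\|\Lambda\|_F^2}$. Since $\mathbb Eg\le1$ and $g\le e^{\beta r}$,

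$$\mathbb E_ge^{m\langle\Lambda,W\rangle}=\mathbb E[g\Phi]\le(e^{\beta r}\mathbb E\Phi^q)^{1/q}\le e^{2r^2+360m\|\Lambda\|_F^2}. \tag{11}$$

**Step 3: optimizing the linear function.** Put

$$\Psi(\Lambda)=m\langle\Lambda,W\rangle-720m\|\Lambda\|_F^2,\qquad Z=\int_{\|\Lambda\|\le\tau}e^{-720m\|\Lambda\|_F^2}d\Lambda .$$

For $\|\Lambda_0\|\le\tau$, pairing $\Lambda$ with $-\Lambda$ gives

$$\int_{\|\Lambda\|\le2\tau}e^{\Psi(\Lambda)}d\Lambda\ \ge\int_{\|\Lambda\|\le\tau}e^{\Psi(\Lambda_0+\Lambda)}d\Lambda\ \ge\ Ze^{\Psi(\Lambda_0)}.$$

By (11) and a rescaling of $\Lambda$ by $2$, the $\mathbb E_g$-integral of the left side is at most $e^{2r^2}2^{r^2}Z$. Hence

$$\mathbb E_g\sup_{\|\Lambda_0\|\le\tau}e^{\Psi(\Lambda_0)}\le e^{3r^2}.$$

Choose $\Lambda_0$ with the singular vectors of $W$ and singular values $\min\{\rho_i/1440,\tau\}$. Then $\Psi(\Lambda_0)\ge720m\|\Lambda_0\|_F^2$. Since $\tau^2\gtrsim\theta$, there is an absolute constant $c_2>0$ such that

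$$\mathbb E_g\exp\Big(c_2m\sum_i\min\{\theta,\rho_i^2\}\Big)\le e^{3r^2}. \tag{12}$$

Take $c_1=\min\{1/32,c_2/4\}$, and combine (8), (9) and (12) by Cauchy–Schwarz. ∎

For a frame $N$ in $\mathbb R^m$, let $\mathbb Q_N$ be the law of $p$ independent vectors from $\mathcal N(0,I-NN^\top)$. Let $\mathbb Q_0$ be the corresponding standard Gaussian law.

**Lemma B.5.** *Under the assumptions of Lemma B.4, let $p\le2c_1m$. Every Borel set $\mathcal A$ satisfies*

$$\mathbb E[g(N)\mathbb Q_N(\mathcal A)]\le e^{pr^2/(2c_1m)}\,\mathbb Q_0(\mathcal A)^{1/2}.$$

*Proof.* First replace the covariance by $I-sNN^\top$, with $0<s<1$, and let $h_N$ be the resulting density relative to $\mathbb Q_0$. A Gaussian integral gives

$$\int h_Nh_{N'}\,d\mathbb Q_0=\det(I-s^2WW^\top)^{-p/2}\le\det(I-WW^\top)^{-p/2}.$$

By Lemma B.4 and Hölder's inequality, the mixture $\mathbb E[g(N)h_N]$ has $L^2(\mathbb Q_0)$ norm at most $e^{pr^2/(2c_1m)}$.

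Let $\bar{\mathbb Q}=\mathbb E[g(N)\mathbb Q_N]$. Applying Cauchy–Schwarz and letting $s\uparrow1$ gives

$$\int\varphi\,d\bar{\mathbb Q}\le e^{pr^2/(2c_1m)}\|\varphi\|_{L^2(\mathbb Q_0)}$$

for every bounded continuous $\varphi$. Such functions are dense in $L^2(\bar{\mathbb Q}+\mathbb Q_0)$, so the inequality extends to indicators. ∎

### B.4 Proof of Theorem 4.3

We may assume that the estimator is deterministic. Call the event $\|\hat O-O\|_F^2\le r/16$ *success*. Fix a net tree in $\mathbb R^r$, and put $\beta=\sqrt{rm}$.

**Decomposing the posterior.** The memory states of probability below $2^{-B}/8$ have total probability at most $1/8$. Fix any other state $\mu$, and fix $O$. The frame $N$ is uniform given $O$, and $M$ is independent of $O$. The conditional density of $N$ is therefore

$$f(N)=\frac{\mathbb P(M=\mu\mid N,O)}{\mathbb P(M=\mu)}\le8\cdot2^B\le e^{3B}.$$

For each path $U$, let $f_U=\mathbb E[f\mid NU]$ under the uniform law. Let $U(N)$ maximize $f_U(N)e^{-\beta|U|}$, with ties broken in a fixed order. The empty path has value $1$. It follows that $f_{U(N)}(N)\ge1$ and

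$$|U(N)|\le3B/\beta\le3c_0r .$$

Define $g_U=f\,\mathbf 1\{U(N)=U\}/f_U$, with value zero where $U(N)\ne U$. Then $f=\sum_Uf_Ug_U$, where the sum runs over paths of length at most $3c_0r$.

Suppose that $U'$ extends $U$. On the event $U(N)=U$, maximality gives $f_{U'}\le f_Ue^{\beta(|U'|-|U|)}$. Whether this last inequality holds depends only on $NU'$. Consequently,

$$\mathbb E[g_U\mid NU']\le e^{\beta(|U'|-|U|)}.$$

Fix $NU$, and put $t=|U|$. Under the uniform law, the restriction of $N$ to $U^\perp$ is a uniform $(r-t)$-frame in the $(m-t)$-dimensional space $(NU)^\perp$. The last display says that $g_U$ is $\beta$-spread there, for the subtree rooted at $U$.

For small $c_0$ we have $t\le r/2$, so $\beta\le2\sqrt{(r-t)(m-t)}$ and $p\le2c_0(m-t)$. The standard Gaussian law on $(NU)^\perp$ is $\mathbb Q_{NU}$. Lemma B.5 thus gives, for every Borel set $\mathcal A$,

$$\mathbb E[f\,\mathbb Q_N(\mathcal A)]\le e^{c_0r^2/c_1}\sum_U\mathbb E\big[f_U\,\mathbb Q_{NU}(\mathcal A)^{1/2}\big].$$

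Take $\mathcal A$ to be the set of $\Xi$ on which the estimator succeeds for $(\mu,O)$. Averaging over $(\mu,O)$ and applying Jensen's inequality yields

$$\mathbb P(\text{success})\le\frac18+e^{c_0r^2/c_1}\sum_{|U|\le3c_0r}\sqrt{q_U}. \tag{13}$$

Here $q_U$ is the success probability in a modified experiment. In it, $(V,O,M)$ has its original law, but $\Xi$ is drawn from $\mathbb Q_{NU}$.

**The modified experiment.** The matrix $NU=(V_1O^\top U-V_2U)/\sqrt2$ depends on $O$ only through $O^\top U$. Condition on $(V,M,O^\top U,\Xi)$. The estimate is then fixed, while the restriction $R$ of $O^\top$ to $U^\perp$ is a uniform isometry between two spaces of dimension $r-t$.

If success is possible, fix a successful value $R_0$. Every successful $R$ satisfies $\|R-R_0\|_F^2\le r/4$, and hence

$$\langle R,R_0\rangle\ge r-t-r/8\ge3r/8 .$$

Lemma B.1 gives $\mathbb Ee^{s\langle R,R_0\rangle}\le e^{3s^2/2}$. Thus $q_U\le e^{-(3r/8)^2/6}\le e^{-r^2/50}$.

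The sum in (13) has at most $2e^{5c_0r^2}$ terms, so

$$\mathbb P(\text{success})\le\tfrac18+2\exp\big((5c_0+c_0/c_1-\tfrac1{100})r^2\big).$$

Choosing $c_0$ small and then $C_0$ large makes this at most $1/4$. ∎

### B.5 Reduction to continual learning

Enlarge $C_0$ if necessary, and take it to be an integer.

**Lemma B.6.** *Let $r,m,B$ satisfy the assumptions of Theorem 4.3. Suppose that $m+2r\le d$ and $0<\eta\le1/r$. For all $n$ and $\sigma$, every $B$-bit learner has risk $\gtrsim\eta$ on some instance in which $\operatorname{tr}G=1$ and $H$ is $\eta$ times a projection of rank at most $m$.*

*Proof.* Ignore any unused coordinates, and write $w=(u,v_1,v_2)\in\mathbb R^m\times\mathbb R^r\times\mathbb R^r$. Draw $V,O,\Xi$ as in Theorem 4.3, and let $\Pi$ project onto the column space of $\Xi$. Define the two covariances by

$$\|w\|_G^2=\frac{\|V_1^\top u-v_1\|^2+\|V_2^\top u-v_2\|^2}{4r},\qquad \|w\|_H^2=\eta\big(\|(I-\Pi)u\|^2+\|v_1\|^2\big).$$

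For large $C_0$, we have $p\ge\max\{16r,c_0m/2\}$. The trace of $G$ is $1$, and the rank of $H$ is almost surely $m-p+r\le m$.

**A shared parameter of bounded norm.** The frame $N_+=(V_1+V_2O)/\sqrt2$ is orthogonal to $N$. So $N_+^\top\Xi$ is an $r\times p$ standard Gaussian matrix. The singular values of an $l\times l'$ standard Gaussian matrix with $l\le l'$ lie within $\sqrt l+t$ of $\sqrt{l'}$, with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010, Corollary 5.35). Hence the event

$$\mathcal G=\{\|(N_+^\top\Xi)^\dagger\|\le2/\sqrt p,\ \ \|\Xi\|\le3\sqrt m\}$$

has probability at least $3/4$. Put $h^2=c_0/146$, and for $i\le r$ define

$$u_i^*=\sqrt2\,h\,\Xi(N_+^\top\Xi)^\dagger e_i,\qquad w_i^*=(u_i^*,\ he_i,\ hOe_i).$$

On $\mathcal G$, we have $\|w_i^*\|^2\le144h^2/c_0+2h^2\le1$. The identities $N^\top u_i^*=0$ and $N_+^\top u_i^*=\sqrt2he_i$ give $V_1^\top u_i^*=he_i$ and $V_2^\top u_i^*=hOe_i$. Thus $Gw_i^*=0$.

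**Simulating the two tasks.** The first-task labels are pure noise. The first dataset, and hence the memory state, can therefore be generated from $V$ and the seed, independently of $i$.

Since $(I-\Pi)u_i^*=0$, a second-task label equals $h$ times the $i$-th coordinate of the $v_1$ block of its input, plus noise. The second dataset can therefore be generated from $(\Xi,i)$ alone. Both simulations are also defined outside $\mathcal G$.

Run the second phase for each $i$, always with the same memory state. If the $i$-th output is $(u,v_1,v_2)$, set $\hat Oe_i=v_2/h$. Because $N^\top\Pi=0$,

$$v_2-hOe_i=(v_2-V_2^\top u)-\sqrt2N^\top(I-\Pi)u+O(V_1^\top u-v_1)+O(v_1-he_i).$$

By Cauchy–Schwarz and $\eta\le1/r$, the squared norm of this vector is at most $20\Delta/\eta$.

Suppose that the risk were at most $h^2\eta/1280$ on all the valid instances above. Then

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\hat O-O\|_F^2\big]\le r/64 .$$

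Markov's inequality would give $\mathbb P(\|\hat O-O\|_F^2\le r/16)\ge1/2$. For some fixed seed, this contradicts Theorem 4.3. ∎

### B.6 Completing the proofs

**Propositions 4.1 and 4.4.** For $\sigma>0$, Lemma B.2 with $s=d$ and $\eta=\sigma^2d/n$ gives the statistical term. Lemma B.3 with $r=2k$ gives the bound $1/(24k)$.

**Theorem 4.2.** The statistical term follows in the same way. Next, for a large absolute constant $C'$, take

$$r=\big\lceil C'\max\{1,(B^2/d)^{1/3}\}\big\rceil,\qquad m=d-2r,\qquad \eta=1/r .$$

For small $c$, the condition $1\le B\le cd^2$ ensures that $m\ge\max\{C_0r,d/2\}$. Lemma B.6 gives risk $\gtrsim\min\{1,(d/B^2)^{1/3}\}$.

For finite $L$, let $r'=\lfloor80BL^2/d\rfloor+1$. If $r'\le d/2$, Lemma B.3 gives risk at least $1/(24r')\gtrsim\min\{1,d/(L^2B)\}$. Otherwise $d/(L^2B)\lesssim1/d\le(d/B^2)^{1/3}$, and this term is already covered. The largest of the three lower bounds is within a constant factor of the claimed rate.

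**Theorem 5.1.** Apply Lemma B.6 with $r=\lceil C'\sqrt B\rceil$, $m=C_0r$ and $\eta=1/m$. The instances lie in $\mathcal P_1$, and the risk is $\gtrsim B^{-1/2}\ge1/d$.

If $\sigma/\sqrt n\ge1/d$, Lemma B.2 with $s=\lceil\sqrt n/\sigma\rceil$ and $\eta=1/s$ gives risk $\gtrsim\min\{1,\sigma/\sqrt n\}$. If $2n\le d$, the same lemma with $s=2n$ and $\eta=1/s$ gives risk $\gtrsim1/n$. When either condition fails, the corresponding term is at most $2/d$ and is already covered. ∎
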